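# Submodular Maximization under Exchangeable Errors of Any Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a monotone submodular function $f$ on $n$ elements through an oracle that returns $\xi(S)f(S)$ for any queried set $S$, where $\xi(S)\in[1,\Gamma]$ and $\Gamma$ is known. For worst-case errors, Horel and Singer proved that polynomially many queries give no constant approximation, even when $\Gamma=1+o(1)$. We assume only that the error is *exchangeable*: its distribution is invariant under permutations of the ground set. It need not be small, unbiased or independent across sets.

We show that the optimal approximation ratio under matroid constraints is then $\Theta(1/(1+\ln\Gamma))$, in expectation over the error and the algorithm. A polynomial-time algorithm attains this ratio for every matroid. For a cardinality constraint $k$ with $\Gamma\ge e$ and $n\ge k\ln^3\Gamma$, no number of queries improves it by more than a constant factor. For any down-closed polytope containing the unit vectors, polynomially many queries attain the same ratio for the multilinear relaxation, up to a factor $O(\log^3 n)$.

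## 1 Introduction

Guarantees for submodular maximization are very sensitive to errors in the objective. Horel and Singer [11] studied functions that lie within a factor $1\pm\varepsilon$ of a monotone submodular function. Under a cardinality constraint $k$, they showed that the greedy algorithm tolerates $\varepsilon=O(1/k)$. They also showed that for $\varepsilon=n^{-1/2+\beta}$, polynomially many queries give only a polynomially small approximation ratio. On the other hand, errors that are independent across sets can be averaged away, and the ratio $1-1/e$ is recovered [10, 3].

Many errors fit neither description. A miscalibrated sensor distorts every set that contains it, so the errors are far from independent. Yet the miscalibration was not designed to conceal the best sensors. This paper studies errors that can have any structure but are not aligned with the objective.

**Exchangeable errors.** Let $N$ be a ground set of size $n$, and let $f:2^N\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. An *exchangeable error of magnitude* $\Gamma$ is a random function $\xi:2^N\to[1,\Gamma]$ such that $S\mapsto\xi(\sigma S)$ has the same law as $\xi$ for every permutation $\sigma$ of $N$. The function $f$ is fixed, $\xi$ is drawn once, and the oracle returns
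$$F(S)=\xi(S)f(S).$$
After rescaling, errors in $[1-\varepsilon,1+\varepsilon]$ correspond to $\Gamma=\frac{1+\varepsilon}{1-\varepsilon}$. The model includes the following cases.

- **Independent noise.** The values $\xi(S)$ are i.i.d. in $[1,\Gamma]$.
- **Hidden attributes.** Elements carry i.i.d. unobserved attributes, such as a calibration or a production batch. The error $\xi(S)$ is any function of the multiset of attributes in $S$.
- **Shuffled worst-case errors.** An adversary who knows $f$ and the algorithm chooses any function $\xi_0$, and $\xi(S)=\xi_0(\pi S)$ for a uniformly random permutation $\pi$. Every exchangeable error is a mixture of errors of this form.

**Optimization under exchangeable errors.** Given a family $\mathcal I$ of feasible sets, we want to solve $\max_{S\in\mathcal I}f(S)$. The algorithm knows $\Gamma$ but not the law of $\xi$. It may query $F$ on any set, feasible or not. It has *ratio* $\alpha$ if its output $S\in\mathcal I$ satisfies $\mathbb E f(S)\ge\alpha\max_{T\in\mathcal I}f(T)$, where the expectation is over $\xi$ and the algorithm's coins. We ask:

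> *How much does an error of magnitude $\Gamma$ cost if it is not aligned with the function?*

### 1.1 Overview of the results

The cost is logarithmic in $\Gamma$. Throughout, let $\omega=1+\ln\Gamma$.

- For **every matroid constraint**, a randomized polynomial-time algorithm has ratio $\Omega(1/\omega)$ (Theorem 10). The implied constant is absolute.
- This is **optimal**. For every cardinality constraint $k$, if $\Gamma\ge e$ and $n\ge k\ln^3\Gamma$, then no algorithm has ratio above $4/\omega$. This holds for coverage functions and unlimited queries (Theorem 1).
- For **every down-closed polytope** containing the unit vectors, polynomially many queries give an $\Omega(1/(\omega\log^3n))$ approximation to the multilinear relaxation (Theorem 12).

In the setting of [11], exchangeable errors of any fixed size $\varepsilon<1$ therefore allow a constant approximation under any matroid, both for $f$ and for $F$ itself. Even if every answer can be wrong by a factor $n^{100}$, the ratio for $f$ is $\Omega(1/\log n)$. Under worst-case errors of any constant size, polynomially many queries cannot beat $n^{-1/2+o(1)}$ [10].

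### 1.2 Discussion and additional related work

**Independent noise.** The closest work is that of Hassidim and Singer [10]. They approach $1-1/e$ under a cardinality constraint for i.i.d. noise with suitable tails. They also allow correlation between sets at distance $O(\sqrt k)$, provided that more distant sets have independent errors. Huang et al. [12] and Bhawalkar et al. [3] treat matroids under i.i.d. noise, the latter with ratio approaching $1-1/e$ when the rank is large enough.

All these algorithms average the oracle over nearby sets until the noise concentrates. Theorem 1 shows that exchangeable errors cannot in general be removed by this or any other method.

**Worst-case errors.** The matroid guarantee of [11] deteriorates linearly in the product of the error and the rank. The same is true of Aggarwal's recent guarantee for additive errors [1]. The loss in Theorem 10 does not depend on the rank.

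**Techniques.** Our algorithm does not try to estimate $f$. It scores elements by their marginal contribution to $\ln F$, in the presence of a random padding set that shrinks over time. The analysis uses the expected log-error of the padded solution as a potential.

If the error inflates some scores, the algorithm picks those elements and the potential rises. If it deflates typical scores, removing the padding makes the potential rise. The potential is at most $\ln\Gamma$, so both effects are limited. The remaining danger is that the error deflates precisely the optimal elements. Exchangeability excludes this at the start, and a stability argument excludes it throughout the run.

Several ingredients are borrowed. Smoothing with extra elements comes from [10, 3], and our shrinking padding is a form of the method of conditional expectations. Adding a random element of a best basis is the idea of residual random greedy [5]. Stability as a defence against adaptivity comes from adaptive data analysis [2]. For matroids we use successive bases, as in sparse connectivity certificates [13], and a decomposition by density, as in Soto's work on the random-assignment secretary problem [14].

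**Scope of the results.** The guarantees hold in expectation, and the constants are not optimized. In particular, we do not obtain $1-1/e$ for small errors, and the algorithms above have better ratios under their own noise assumptions. Errors produced by learning or sketching $f$ usually depend on $f$ and need not be exchangeable.

## 2 A lower bound

**Constructing a class of hard instances.** The idea is to let the error contain about $\ln\Gamma$ decoys, each of which enters $F$ exactly as the optimal set does. Let $R=\lfloor\ln\Gamma\rfloor$. For a set $H$ of size $k$, define $f^H(\emptyset)=0$ and
$$f^H(S)=k+|S|+R\,|S\cap H|\qquad(S\ne\emptyset).$$
This is a coverage function: all elements cover $k$ common points, and each also covers $1$ or $R+1$ private points. Its maximum over sets of size at most $k$ is $(R+2)k\ge\omega k$.

**Theorem 1.** *Let $\Gamma\ge e$, $k\ge1$ and $n\ge k\ln^3\Gamma$. There is an exchangeable error of magnitude $\Gamma$ under which every algorithm for the cardinality constraint $k$ has ratio at most $4/\omega$ on some coverage function, regardless of its number of queries.*

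*Proof.* Let $H_0,\dots,H_R$ be independent uniform $k$-subsets of $N$, and put
$$\xi^\circ(S)=\prod_{i=1}^R\Big(1+\frac{R\,|S\cap H_i|}{k+|S|}\Big).$$
Since $d\le1+\binom d2$ for every integer $d\ge0$, any subfamily of the $H_i$ satisfies
$$\sum_i|S\cap H_i|\le|S|+\sum_{i<i'}|H_i\cap H_{i'}|.\tag{1}$$

Let $\mathcal E$ be the event that $\sum_{1\le i<i'\le R}|H_i\cap H_{i'}|\le k$. By Markov's inequality, it fails with probability at most $R^2k/(2n)\le1/(2R)$. On $\mathcal E$, inequality (1) gives $1\le\xi^\circ(S)\le e^R\le\Gamma$ for all $S$. Set $\xi=\xi^\circ$ on $\mathcal E$ and $\xi\equiv1$ otherwise. This error is exchangeable and independent of $H_0$.

The function $\xi^\circ f^{H_0}$ is symmetric in $H_0,\dots,H_R$. Let $S^\circ$ be the algorithm's output on this function, where we let the algorithm return some feasible set on every input. By symmetry and (1),
$$\mathbb E|S^\circ\cap H_0|\le\frac1{R+1}\Big(k+\binom{R+1}2\frac{k^2}n\Big)\le\frac kR+\frac k{2R^2}.$$
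On $\mathcal E$, the output $S$ on $\xi f^{H_0}$ equals $S^\circ$. Hence $\mathbb E|S\cap H_0|\le2k/R$ and $\mathbb Ef^{H_0}(S)\le4k$. The last bound holds for some fixed $H_0$, and fixing $H_0$ does not change the law of $\xi$. ∎

## 3 Approximation algorithms

We give one algorithm for a down-closed polytope $P\subseteq[0,1]^N$ containing the unit vectors, and then specialize it.

Write $f_X(u)=f(X\cup\{u\})-f(X)$, $z(A)=\sum_{u\in A}z_u$ and $t^\pm=\max(\pm t,0)$. The multilinear extension $\bar f(x)$ is the expected value of $f$ on a set containing each $u$ independently with probability $x_u$. It is nondecreasing, and $\bar f(\lambda x)\ge\lambda\bar f(x)$ for $\lambda\in[0,1]$ [6]. Let
$$\mathrm{OPT}=\max_{z\in P}\bar f(z),\qquad\Delta=\max_uf(\{u\})\le\mathrm{OPT},\qquad\tau=\frac1{3600},\qquad m=\lceil10^6\omega\rceil.$$
We may assume $\Delta>0$ and $n\ge2$. We may also assume $\omega\le n$, since the point $(1/n,\dots,1/n)\in P$ has value at least $\mathrm{OPT}/n$.

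### 3.1 The padded greedy algorithm

The algorithm needs a distribution for the padding and a rule for selecting elements. Both depend only on $P$ and $\Gamma$.

**Definition 2.** A vector $p\in[0,1]^N$ is *balanced* if $N$ is partitioned into classes on which $p$ is constant, and each class $C$ satisfies one of the following:

- $p=1$ on $C$, in which case we call $C$ *full*;
- $z(C)\le p(C)/m$ for all $z\in P$.

Taking $z$ to be a unit vector shows that a class that is not full has at least $m$ elements.

**Definition 3.** A *selector* for $p$ is a map $y:[-2\omega,2\omega]^N\to[0,1]^N$ with the following properties.

- **(S1)** If $a_u\le0$ then $y_u(a)=0$. If $a_u>0$ then $y_u(a)\ge p_u$.
- **(S2)** For all $z\in P$, we have $\sum_{u:\,y_u(a)<1/e}z_ua_u^+\le(\langle a,y(a)\rangle+1)/m$.
- **(S3)** If $a$ and $a'$ differ in at most two coordinates, then $\sum_u\big(\sqrt{y_u(a)}-\sqrt{y_u(a')}\big)^2\le18$.

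For $q\ge0$ with $q(N)\le1$, a *$q$-draw* returns each $u$ with probability $q_u$, and otherwise returns nothing. Any marginal of "nothing" is zero. For $0\le j\le n$, the *padding* $R_j$ is the set returned by $2n-j$ independent $\frac{\tau p}{2n}$-draws.

> **Algorithm 1: PaddedGreedy**
>
> 1. Let $s$ maximize $F(\{s\})$, breaking ties by a fixed order. Set $S_0=\{s\}$.
> 2. For $j=1,\dots,n$:
>    - Draw independent $\zeta^j_u$ uniformly from $[0,1/n]$, and compute the scores
>      $$a^j_u=\mathbb E_{R_j}\big[\ln F(S_{j-1}\cup R_j\cup\{u\})-\ln F(S_{j-1}\cup R_j)\big]+\zeta^j_u .$$
>    - Let $y^j=y(a^j)$, and let $v_j$ be a $\frac{\tau y^j}n$-draw. Add $v_j$ to $S_{j-1}$ to obtain $S_j$.
> 3. Return the coordinatewise maximum $x$ of $p$, $\mathbf 1_{\{s\}}$ and $\bar y=\frac1n\sum_jy^j$.

The choice of $s$ gives $f(\{s\})\ge\Delta/\Gamma$. So for every $X\ni s$, the quantity
$$\ln f(X\cup\{u\})-\ln f(X)=\ln\big(1+f_X(u)/f(X)\big)\tag{2}$$
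lies in $[0,\ln(1+\Gamma)]$, and all scores lie in $[-2\omega,2\omega]$. Note also that (2) is nonincreasing in $X$.

We first assume that the expectations over $R_j$ are computed exactly. The output $x$ need not lie in $P$. Corollary 8 deals with both points.

**Theorem 4.** *For any balanced $p$, any selector for $p$ and any exchangeable error of magnitude $\Gamma$, Algorithm 1 satisfies $\mathbb E\bar f(x)\ge\mathrm{OPT}/48$.*

Since $\ln F=\ln f+\ln\xi$, the scores split as
$$a^j=g^j+\nu^j+\zeta^j,$$
where $g^j\ge0$ is the contribution of $f$ and $\nu^j$ is that of $\xi$. Define
$$\mu=\mathbb Ef(R_0),\qquad b=\mu+\Delta,\qquad W_j=f(S_{j-1})+b,\qquad W=f(S_n)+b,$$
$$D_j=\langle a^j,y^j\rangle+\langle p,(\nu^j)^-\rangle .$$

**The error has a bounded budget.** The first lemma controls both the scores of selected elements and the typical downward error. It does not use exchangeability.

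**Lemma 5.** $\displaystyle\frac1n\sum_{j=1}^n\mathbb E\big[W_j(D_j+1)\big]\le\frac{9\omega}\tau\,\mathbb EW.$

*Proof.* Let $\Psi_j=\mathbb E_{R_j}\ln\xi(S_j\cup R_j)\in[0,\omega]$. The padding $R_{j-1}$ is distributed as $R_j$ together with one more draw. Therefore
$$\Psi_j-\Psi_{j-1}=\nu^j_{v_j}-\frac\tau{2n}\langle p,\nu^j\rangle .$$
By (S1) and $a^j\ge\nu^j$, we have $\langle a^j,y^j\rangle\ge\langle p,(\nu^j)^+\rangle$. Since $\langle\zeta^j,y^j\rangle\le1$, it follows that
$$D_j\le2\langle a^j,y^j\rangle-\langle p,\nu^j\rangle\le2\langle g^j+\nu^j,y^j\rangle-\langle p,\nu^j\rangle+2 .$$

Condition on $\xi$ and on everything preceding the draw of $v_j$. The conditional expectation of $g^j_{v_j}+\Psi_j-\Psi_{j-1}$ is then at least $\frac\tau{2n}(D_j-2)$. Multiplying by $W_j$ and summing gives
$$\frac\tau{2n}\sum_j\mathbb E\big[W_j(D_j-2)\big]\le\mathbb E\sum_jW_j(\Psi_j-\Psi_{j-1})+\mathbb E\sum_jW_j\,g^j_{v_j}.\tag{3}$$
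The $W_j$ are nonnegative and nondecreasing, so summation by parts bounds the first sum on the right by $\omega W$.

For the second sum, we use the monotonicity of (2) twice. Dropping the padding gives
$$f(S_{j-1})\,g^j_{v_j}\le f(S_j)-f(S_{j-1}).$$
Replacing $R_j$ by the smaller padding $R_n$ and telescoping gives
$$\sum_jg^j_{v_j}\le\mathbb E_{R_n}\ln\frac{f(S_n\cup R_n)}{f(\{s\}\cup R_n)}\le\ln\frac Wb+\mathbb E_{R_n}\ln\frac b{f(\{s\}\cup R_n)}\le\frac{f(S_n)}b+\ln(8\Gamma).$$
The middle step is Jensen's inequality, and the last step uses Lemma 13 in Appendix A. Together these bounds give
$$\sum_jW_j\,g^j_{v_j}\le2f(S_n)+b\ln(8\Gamma)\le3\omega W.$$

The right side of (3) is thus at most $4\omega\,\mathbb EW$. The average in the lemma is at most $(8\omega/\tau+3)\mathbb EW\le(9\omega/\tau)\mathbb EW$. ∎

**The error cannot aim.** Say that $o$ is *hidden at step $j$* if its class $C$ is not full and
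$$(\nu^j_o)^->\frac4{|C|}\sum_{v\in C}(\nu^j_v)^- .$$
At most a quarter of any class is hidden at a given step. However, $S_{j-1}$ depends on $f$, so the hidden elements could conceivably be the valuable ones. The next lemma rules this out. It is the only place in the analysis where exchangeability is used.

**Lemma 6.** *For every element $o$ and step $j$, we have $\mathbb P[o\text{ is hidden at step }j]\le\frac12+2\,\mathbb P[s=o]$.*

*Proof.* Assume that the class $C$ of $o$ is not full. Choose $u$ uniformly from $C$, independently of $\xi$. Let $\sigma$ exchange $o$ and $u$, and put $\xi'(S)=\xi(\sigma S)$. By exchangeability, $(\xi',u)$ has the same law as $(\xi,u)$. We fix $\xi$ and $u$ and compare the runs on $\xi f$ and $\xi'f$, marking the second with primes.

*The first element.* The two oracles agree on all singletons other than $\{o\}$ and $\{u\}$. So $s=s'\notin\{o,u\}$ unless one of $s,s'$ belongs to $\{o,u\}$. Over the choice of $\xi$ and $u$, this exception has probability at most $2\,\mathbb P[s=o]+2/m$.

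*One step.* Suppose that both runs have the same current set, and that it avoids $o$ and $u$. Since $p_o=p_u$, the sets $\sigma R_i$ and $R_i$ have the same law. Hence
$$g'^{\,i}=g^i\qquad\text{and}\qquad\nu'^{\,i}_v=\nu^i_{\sigma v}\quad\text{for all }v.\tag{4}$$
With the same $\zeta^i$, the scores differ only at $o$ and $u$. By (S3), the vectors $q,q'$ that govern the next draw satisfy $\|\sqrt q-\sqrt{q'}\|_2^2\le18\tau/n$. For the outcome "nothing", since $q(N),q'(N)\le\frac12$,
$$\Big|\sqrt{1-q(N)}-\sqrt{1-q'(N)}\Big|\le\Big|\sqrt{q(N)}-\sqrt{q'(N)}\Big|\le\big\|\sqrt q-\sqrt{q'}\big\|_2 .$$
The Hellinger affinity of the two draws is therefore at least $1-18\tau/n$.

*The whole run.* Stop each run if it draws $o$ or $u$. Uniform lower bounds on conditional affinities multiply, so the two stopped sequences $(\zeta^i,v_i)_i$ have affinity $\rho\ge1-18\tau$. Their total variation distance is at most
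$$\sqrt{1-\rho^2}\le\sqrt{36\tau}=\tfrac1{10}.$$
Couple them so that they agree with probability at least $9/10$. The first run draws $o$ or $u$ with probability at most $2\tau$.

Outside these exceptions, (4) shows that $o$ is hidden in the second run exactly when $u$ is hidden in the first. The law of the first run does not depend on $u$, so the latter event has probability at most $1/4$. The second run has the same law as the original one. The probability in the lemma is thus at most
$$\tfrac14+\tfrac1{10}+2\tau+\tfrac2m+2\,\mathbb P[s=o]\le\tfrac12+2\,\mathbb P[s=o].\qquad∎$$

**The approximation guarantee.** We need one more fact, a variant of the Poisson clock argument of [6]. It is proved in Appendix A.

**Lemma 7.** *Let $v_1,\dots,v_T$ be successive draws, where conditionally on the past $v_j$ is a $q_j$-draw. Suppose that $q=\sum_jq_j$ always lies in $[0,1]^N$. Then $\mathbb Ef(\{v_1,\dots,v_T\})\le2\,\mathbb E\bar f(q)$.*

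*Proof of Theorem 4.* Put $V=\mathbb E\bar f(x)$. Each of $\bar f(p)$, $\mathbb E\bar f(\bar y)$ and $\mathbb Ef(\{s\})$ is at most $V$. Lemma 7 then gives
$$\mathbb Ef(S_n)\le3V,\qquad\mu\le2V.\tag{5}$$

Let $z\in P$ attain OPT. Let $O$ contain each $u$ independently with probability $z_u$, independently of the run. Let $O_j$ consist of those $o\in O$ that lie outside the full classes, satisfy $y^j_o<1/e$, and are not hidden at step $j$. We bound $f(O_j)$ from both sides.

*Lower bound.* Order $O$, and let $c_o$ be the marginal value of $o$ with respect to its predecessors. Then $c(O)=f(O)$ and $c_o\le f(\{o\})$, and $f(A)\ge c(A\cap O)$ for every set $A$. Given $O$, the excluded elements have the following $c$-weights.

- Elements of full classes weigh at most $\bar f(p)$.
- Elements with $y^j_o\ge1/e$ weigh at most $e\sum_{o\in O}c_o\bar y_o\le e\bar f(\bar y)$, on average over $j$.
- Hidden elements weigh at most $\frac12f(O)+2\,\mathbb Ef(\{s\})$ in expectation, by Lemma 6.

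Consequently,
$$\frac1n\sum_j\mathbb Ef(O_j)\ge\frac{\mathrm{OPT}}2-(3+e)V.\tag{6}$$

*Upper bound.* Let $X=S_{j-1}\cup R_j$. Since $\ln(1+t)\ge t/(1+t)$ and $f_X(o)\le\Delta$, submodularity gives
$$\sum_{o\in O_j}\ln\Big(1+\frac{f_X(o)}{f(X)}\Big)\ge\frac{f(O_j)-f(X)}{f(X)+\Delta}=\frac{f(O_j)+\Delta}{f(X)+\Delta}-1 .$$
We have $\mathbb E_{R_j}f(X)+\Delta\le W_j$. Taking the expectation over $R_j$ and applying Jensen's inequality,
$$f(O_j)\le f(S_{j-1})+\mu+W_j\sum_{o\in O_j}g^j_o.\tag{7}$$

Next, $g^j_o\le(a^j_o)^++(\nu^j_o)^-$. We bound the first term by (S2). For the second, we use that elements of $O_j$ are not hidden and that $p$ is balanced:
$$\mathbb E_O\sum_{o\in O_j}g^j_o\le\frac{\langle a^j,y^j\rangle+1}m+4\sum_{C\text{ not full}}\frac{z(C)}{|C|}\sum_{v\in C}(\nu^j_v)^-\le\frac{4(D_j+1)}m .$$
Substitute this in (7) and apply Lemma 5. Since $36\omega/(\tau m)\le1/4$, inequality (5) gives
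$$\frac1n\sum_j\mathbb Ef(O_j)\le5V+\frac14\,\mathbb EW\le\frac{25}4V+\frac{\mathrm{OPT}}4 .$$
Comparing with (6) yields $\mathrm{OPT}/4\le(3+e+25/4)V\le12V$. ∎

**Corollary 8.** *Suppose that a balanced vector $p$ and all values of a selector for $p$ lie in $LP$, where $L\ge1$. Then, under any exchangeable error of magnitude $\Gamma$, $\mathrm{poly}(n,L)$ queries suffice to find $\hat x\in P$ with $\mathbb E\bar f(\hat x)\ge\mathrm{OPT}/(300L)$.*

*Proof.* The output $x$ lies in $(2L+1)P$, so $\hat x=x/(3L)$ lies in $P$. With exact scores, Theorem 4 gives $\mathbb E\bar f(\hat x)\ge\mathrm{OPT}/(144L)$.

Let $\delta=1/(600L)$. Estimate each of the $n^2$ expectations in Algorithm 1 by sampling $R_j$. The samples are bounded by $2\omega\le2n$ in absolute value. By Hoeffding's inequality, polynomially many samples make all estimates accurate to $\delta/n^3$, except with probability $\delta$.

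Given accurate estimates, the perturbation $\zeta^j$ puts the law of each score vector within total variation distance $\delta/n$ of its exact law. So the sampled and exact runs can be coupled to agree with probability at least $1-2\delta$. Since $0\le\bar f(\hat x)\le\mathrm{OPT}$, sampling loses at most $\mathrm{OPT}/(300L)$ in expectation. Finally, $\frac1{144}-\frac1{300}\ge\frac1{300}$. ∎

### 3.2 Matroid constraints

For matroids, $L$ can be taken proportional to $m$, with no dependence on $n$ or the rank. The selector takes $m$ successive greedy bases. The balanced vector comes from a decomposition of the matroid by density. Appendix B gives both constructions.

**Lemma 9.** *Let $P$ be the independent set polytope of a loopless matroid. There is a balanced vector $p\in24mP$, and a selector for $p$ with values in $25mP$. Both can be computed in polynomial time from an independence oracle.*

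**Theorem 10.** *There is an absolute constant $c>0$ and a randomized polynomial-time algorithm with the following property. For every matroid $(N,\mathcal I)$, every normalized monotone submodular $f$ and every exchangeable error of known magnitude $\Gamma$, it returns $S\in\mathcal I$ with*
$$\mathbb Ef(S)\ge\frac c{1+\ln\Gamma}\,\max_{T\in\mathcal I}f(T).$$

*Proof.* Delete the loops. The error remains exchangeable on the remaining elements. Lemma 9 and Corollary 8, with $L=25m=O(\omega)$, give a point $\hat x\in P$ of expected value $\Omega(\mathrm{OPT}/\omega)$. Swap rounding [7] turns any $\hat x$ in a matroid polytope into a random independent set $S$ with $\mathbb Ef(S)\ge\bar f(\hat x)$. It runs in polynomial time and does not query $f$. ∎

### 3.3 Down-closed polytopes

For a general polytope, the maximizer of a linear function can change completely when one score changes. Entropy regularization restores stability at a polylogarithmic cost, as shown in Appendix C.

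**Lemma 11.** *For every down-closed polytope $P\subseteq[0,1]^N$ containing the unit vectors, there are a balanced vector and a selector for it whose values all lie in $LP$, with $L=O(m\log^3n)$.*

Together with Corollary 8, this proves the following.

**Theorem 12.** *Let $P\subseteq[0,1]^N$ be a down-closed polytope containing the unit vectors, and let $f$ be normalized, monotone and submodular. Under any exchangeable error of known magnitude $\Gamma$, polynomially many queries suffice to find $\hat x\in P$ with*
$$\mathbb E\bar f(\hat x)\ge\Omega\Big(\frac1{(1+\ln\Gamma)\log^3n}\Big)\max_{z\in P}\bar f(z).$$

Consider, for example, a fixed number of matroid and knapsack constraints under which all singletons are feasible. Contention resolution [8] rounds $\hat x$ with a constant-factor loss, and for monotone $f$ it needs no queries. The same ratio therefore holds for feasible sets.

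## Appendix A. Proofs for Section 3.1

*Proof of Lemma 7.* For $w\in\mathbb R^N_{\ge0}$, let $X_w$ contain each $u$ independently with probability $1-e^{-w_u}$, and put $G(w)=\mathbb Ef(X_w)$. Then $\partial_uG(w)=\mathbb Ef_{X_w}(u)$, which is nonincreasing in $w$. With $w^j=q_1+\dots+q_j$, submodularity gives
$$f(\{v_1,\dots,v_T\})\le G(q)+\sum_j\partial_{v_j}G(q)\le G(q)+\sum_j\partial_{v_j}G(w^j).$$
The vector $w^j$ is determined before $v_j$ is drawn. So the $j$th term of the last sum has conditional expectation
$$\langle q_j,\nabla G(w^j)\rangle\le G(w^j)-G(w^{j-1}).$$
Summing gives $\mathbb Ef(\{v_1,\dots,v_T\})\le2\,\mathbb EG(q)\le2\,\mathbb E\bar f(q)$. ∎

**Lemma 13.** *If $f(\{s\})\ge\Delta/\Gamma$, then $\mathbb E_{R_n}\ln\big(b/f(\{s\}\cup R_n)\big)\le\ln(8\Gamma)$.*

*Proof.* Let $Y=f(R_n)+\Delta$ and $M=\mathbb EY$. The set $R_0$ is distributed as the union of two independent copies of $R_n$, so $M\ge b/2$.

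Omitting one of the draws that form $R_n$ lowers $f(R_n)$ by at most $\Delta$. By submodularity, these decreases sum to at most $f(R_n)$. The Efron–Stein inequality for self-bounding functions [4] therefore gives $\operatorname{Var}Y\le\Delta M$. Since $Y\ge\Delta$, the identity
$$\frac1Y=\frac1M-\frac{Y-M}{M^2}+\frac{(Y-M)^2}{M^2Y}$$
yields $\mathbb E[1/Y]\le2/M\le4/b$.

Finally, $f(\{s\}\cup R_n)\ge\max(f(R_n),\Delta/\Gamma)\ge Y/(2\Gamma)$. Hence $\mathbb E[b/f(\{s\}\cup R_n)]\le8\Gamma$, and Jensen's inequality completes the proof. ∎

## Appendix B. Proof of Lemma 9

Let $r$ be the rank function, so that $P=\{z\ge0:z(A)\le r(A)\text{ for all }A\}$. We use Edmonds' base packing theorem [9]: a matroid on $G$ with rank function $r'$ has $d$ disjoint bases if and only if $|G\setminus A|\ge d\,(r'(G)-r'(A))$ for all $A\subseteq G$.

**Layers.** Let $E_0=N$. For $t\ge1$, let $E_t$ maximize $|A|-2^tr(A)$ over $A\subseteq E_{t-1}$. Every $E_t$ maximizes this expression among its own subsets. For $t=0$ this holds because $|A|-r(A)$ is nondecreasing. There are no loops, so $E_t=\emptyset$ once $2^t>n$.

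*Layer* $t$ is the set $G_t=E_t\setminus E_{t+1}$, viewed as a matroid with rank function $r_t(A)=r(A\cup E_{t+1})-r(E_{t+1})$. For $A\subseteq G_t$, comparing $A\cup E_{t+1}$ with $E_{t+1}$ and with $E_t$ gives
$$|A|\le2^{t+1}r_t(A),\qquad|G_t\setminus A|\ge2^t\big(r_t(G_t)-r_t(A)\big).\tag{8}$$
So layer $t$ has $2^t$ disjoint bases. Fix such bases, and ignore the empty layers. Note that $r(E_t)=\sum_{t'\ge t}r_{t'}(G_{t'})$.

**Classes.** Let *band* $i$ consist of the layers $t$ with $2^i\le r(E_t)<2^{i+1}$. For each nonempty band $i$, let $t_i$ be its largest layer index.

Every layer $t$ of band $i-1$ has $t>t_i$. Each such layer donates $2^{t_i}$ of its fixed bases to band $i$. Thus a layer donates to at most one band and keeps at least half of its fixed bases. The class $C_i$ consists of the elements of band $i$ that were not donated, together with those it received. Set
$$p_u=\min\big(1,\,8m\,2^{-t_i}\big)\qquad(u\in C_i).$$

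*The vector $p$ is balanced.* The class $C_i$ lies in $E_t$ for the first layer $t$ of band $i$, so $r(C_i)<2^{i+1}$.

The layers with index at least $t_i$ have total rank at least $2^i$. Those in bands below $i-1$ have total rank less than $2^{i-1}$. Hence layer $t_i$ and the layers of band $i-1$ have total rank at least $2^{i-1}$. The class contains at least $2^{t_i-1}$ disjoint bases of each of these layers, so $|C_i|\ge2^{t_i+i-2}$. If $C_i$ is not full, then
$$p(C_i)\ge m\,2^{i+1}\ge m\,r(C_i).$$

*The vector $p$ lies in $24mP$.* Let $A\subseteq G_t$, where layer $t$ is in band $i$. Elements of $A$ that were not donated have $p_u\le8m\,2^{-t}$, so by (8) they contribute at most $16m\,r_t(A)$ to $p(A)$. Donated elements, if any, lie in $2^{t_{i+1}}$ bases and have $p_u\le8m\,2^{-t_{i+1}}$. They contribute at most $8m\,r_t(A)$.

For an arbitrary $A\subseteq N$, submodularity of $r$ now gives
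$$p(A)\le24m\sum_tr_t(A\cap G_t)\le24m\sum_t\big(r(A\cap E_t)-r(A\cap E_{t+1})\big)=24m\,r(A).$$
The layers and their bases can be found in polynomial time by submodular minimization and matroid union.

**The selector.** List the elements of positive score in decreasing order of score, breaking ties by a fixed order. Let $I_1$ be the greedy basis of this list. Remove it, let $I_2$ be the greedy basis of the remainder, and continue up to $I_m$. With $B=I_1\cup\dots\cup I_m$, define
$$y_u(a)=\max\big(\mathbf 1[u\in B],\ p_u\mathbf 1[a_u>0]\big).$$
Then (S1) holds and $y(a)\in25mP$.

For (S2), let $J$ be an independent set of listed elements outside $B$. Each element of $J$ is spanned by the elements of $I_i$ that precede it. So above any score threshold, $I_i$ has at least as many elements as $J$, and $a(J)\le a(I_i)$. Averaging over $i$ gives $a(J)\le\langle a,y(a)\rangle/m$. Every $z\in P$ is a convex combination of independent sets, so (S2) follows.

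For (S3), delete one element $v$ from a list with greedy basis $I$. The new greedy basis contains $I\setminus\{v\}$ and has size at most $|I|$. The remainder therefore changes by the deletion of at most one element. By induction over the $m$ rounds, $B$ changes only at $v$ and at most one other element.

If $a$ and $a'$ differ in two coordinates, deleting those two elements makes their lists equal. Hence $y(a)$ and $y(a')$ differ in at most six coordinates, which gives (S3). ∎

## Appendix C. Proof of Lemma 11

**The balanced vector.** Let $\ell=1+\lceil\log_2n\rceil$. Start with $A=N$, and let $q$ maximize $\sum_{u\in A}\ln q_u$ over $P$. First-order optimality gives
$$\sum_{u\in A}z_u/q_u\le|A|\qquad\text{for all }z\in P.$$
In particular, $q_u\in[1/n,1]$ for $u\in A$. So there are a number $t$ and a set $C\subseteq A$ with $|C|\ge|A|/\ell$ and $t\le q_u<2t$ on $C$. Then $t\mathbf 1_C\in P$, and every $z\in P$ satisfies
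$$z(C)\le2t|A|\le2\ell t|C|.$$

Make $C$ a class, set $p=\min(1,2\ell mt)$ on it, remove it from $A$, and repeat. The resulting vector is balanced. There are $O(\ell^2)$ classes, so $p\in O(m\ell^3)P$.

**The selector.** Put $m'=2m\ln n$ and $H(w)=\sum_u(w_u-w_u\ln w_u)$, with $0\ln0=0$. For $A\subseteq N$, let $w^A$ maximize $H$ over the points of $m'P$ supported on $A$.

Each summand of $H$ has infinite slope at $0$ and attains its maximum value $1$ at $w_u=1$. So $0<w^A_u\le1$ for $u\in A$. If $A\ne\emptyset$, then also $w^A(A)\ge1$, since $P$ contains every nonnegative vector of total mass at most $1$. For every point $w$ of $m'P$ supported on $A$, first-order optimality gives
$$\sum_{u\in A}(w_u-w^A_u)\ln(1/w^A_u)\le0.\tag{9}$$

For $z\in P$, apply (9) to the restriction of $m'z$ to $A$. Jensen's inequality gives $\sum_{u\in A}w^A_u\ln(1/w^A_u)\le w^A(A)\ln n$. Therefore
$$z\big(\{u\in A:w^A_u<1/e\}\big)\le\frac{w^A(A)}{2m}.\tag{10}$$

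Next, let $A'=A\setminus\{v\}$. Setting coordinate $v$ of $w^A$ to zero shows that $H(w^{A'})\ge H(w^A)-1$. Applying (9) to $w^{A'}$ gives
$$1\ge H(w^A)-H(w^{A'})\ge\sum_{u\in A}\Big(w^{A'}_u\ln\frac{w^{A'}_u}{w^A_u}-w^{A'}_u+w^A_u\Big)\ge\Big\|\sqrt{w^A}-\sqrt{w^{A'}}\Big\|_2^2.\tag{11}$$

Given scores $a$, let $\theta_i=2^i/(mn)$ and $A_i=\{u:\theta_i\le a_u<2\theta_i\}$ for $i\ge0$. Since $a_u\le2\omega\le2n$, only $O(\log n)$ of these sets are nonempty. Define
$$w(a)=\sum_iw^{A_i},\qquad y_u(a)=\max\big(w_u(a),\ p_u\mathbf 1[a_u>0]\big).$$
Then (S1) holds and $y(a)\in O(m\log^3n)P$.

For (S2), elements with score below $\theta_0$ contribute at most $1/m$. By (10), the others contribute at most
$$\sum_i\frac{\theta_i\,w^{A_i}(A_i)}m\le\frac{\langle a,y(a)\rangle}m .$$

For (S3), changing two scores amounts to at most two deletions from the sets $A_i$, followed by at most two insertions. By (11), $\sqrt{w(a)}$ moves by at most $4$ in Euclidean norm. Taking the maximum with $p_u\mathbf 1[a_u>0]$ does not increase the difference at any coordinate whose score is unchanged. The sum in (S3) is thus at most $16+2=18$. ∎
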